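\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hQ}{\widehat{\mathcal{Q}}}
\newcommand{\hq}{\hat q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Can a Trustworthy Algorithm Personalize?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A click tells a recommender that a user likes an item, but not how much. A user who knows this may skip items she enjoys in order to see more of her favorites. Cen, Ilyas, and M\k{a}dry call an algorithm \emph{$\kappa$-trustworthy} if such strategization never pays and honest clicking earns at least $\kappa$. We ask how much personalization this requirement allows.

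Suppose that a user's values for the items she likes lie in $[1,R]$. For any distribution $w$ over items, we give a trustworthy \emph{power algorithm} under which a user who likes the set $S$ clicks at rate $w(S)^{1-1/R}$. Our main result is a converse: for every trustworthy algorithm, a single power algorithm achieves at least a $1-1/e$ fraction of its click rate on \emph{every} user. We also determine the best $\kappa$. If the best unpersonalized feed guarantees $\kappa_0$ to a family of users, then the best trustworthy guarantee lies between $\kappa_0^{1-1/R}$ and $\kappa_0^{1-1/R}/\Gamma(1+1/R)$. These bounds differ by less than $13\%$, and both are sharp. Finally, we show that the loss remains polynomial when strategizing takes effort, when trust is only approximate, and when users choose among a bounded number of algorithms.
\end{abstract}

\section{Introduction}

On a recommendation platform, a click does two jobs. It is how a user consumes an item, and it is how she tells the platform what to show next. These can conflict. A listener who loves jazz and merely likes pop may skip a pop song that she would enjoy, because playing it would displace jazz from her future feed. Experiments and surveys find that users do act with their future feeds in mind \cite{CIALM,HHP}.

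Cen, Ilyas, and M\k{a}dry \cite{CIM} model this behavior as a game between a user and a Bayesian platform. They show that strategization can raise the platform's payoff while making its data unreliable for counterfactual decisions. As a remedy they propose \emph{$\kappa$-trustworthy} algorithms, under which the user does best by responding naively and earns at least $\kappa$ by doing so.

A platform that shows everyone the same feed gives no one a reason to strategize, but its $\kappa$ is small. A platform that concentrates on what a user has clicked serves her well, but rewards her for skipping. This suggests a question that is not posed in \cite{CIM} or, to our knowledge, in later work: \emph{how far beyond a fixed feed can a trustworthy platform go?}

\paragraph{Contributions.}
We answer this question for the click model of \cite[Section 5]{CIM}, where we let the value of a liked item range over $[1,R]$. The answer is governed by the exponent
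\[
\theta = 1-1/R .
\]
A trustworthy platform can take a fixed feed and raise every user's click rate under that feed to the power $\theta$. Up to a factor of $e/(e-1)$, it can do nothing better. This holds however users' tastes overlap or correlate.

\subsection{Summary of contributions}

\paragraph{Power algorithms are trustworthy.}
Fix a distribution $w$ over items. If the user has clicked on the set $T$, the power algorithm devotes a share $w(T)^\theta$ of her feed to $T$. It can be run as a Bayesian platform. With one initial pass through the catalog, it makes naive behavior exactly optimal at every horizon, even among history-dependent strategies (Section~\ref{sec:power}).

\paragraph{Main result: every trustworthy algorithm is nearly dominated by a power algorithm.}
Let $F(S)$ be the click rate of a user who likes the set $S$. For every trustworthy platform there is a $w$ such that
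\[
F(S)\le \frac{e}{e-1}\, w(S)^\theta \qquad\text{for all } S
\]
(Theorem~\ref{thm:dom}). Up to this factor, optimal trustworthy design for any population is a concave program with one variable per item.

\paragraph{The best $\kappa$ is a power of the unpersonalized one.}
Theorem~\ref{thm:kappa} determines the best $\kappa$ for every family of tastes to within $13\%$. If all nonempty tastes over $n$ items must be served, the optimum is exactly $\prod_{j=2}^n(1-\theta/j)$ (Proposition~\ref{prop:exact}). For $n=10^4$ and $R=2$, this is a click rate of about $1.1\%$. A platform that lets users strategize can reach nearly $100\%$.

\paragraph{Weaker forms of trust are still costly.}
A fixed effort cost of strategizing changes only the constant. A choice among $M$ algorithms gains a factor of order $M^\theta$. Tolerating a small gain from strategizing lowers the exponent to a positive value that we compute (Section~\ref{sec:interventions}).

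\section{Related work}

We take our model and the definition of trustworthiness from \cite{CIM}. Haupt, Hadfield-Menell, and Podimata \cite{HHP} show that users may exaggerate their tastes in order to be recognized by a recommender. Shirali \cite{Shirali} characterizes the foresight a user needs to steer an engagement-maximizing algorithm between two kinds of items. Fedorova, Kitch, and Podimata \cite{FKP} study users who strategize collectively. These papers analyze strategic behavior against a given or best-responding algorithm. We instead optimize over all algorithms that remove the incentive to strategize.

The closest results in mechanism design concern agents who can hide part of a set. Guo and Shmaya \cite{GS} induce an agent to disclose projects by randomly rejecting those he would prefer to propose alone. Dughmi and Ghosh \cite{DG} and Cembrano et al.\ \cite{CKKM} design allocation mechanisms for agents who can withhold items. Our algorithms also deter hiding by throttling small reports. In those models, however, the value of a disclosed item is known to the designer, who can offset precisely the gain from hiding. Here the values stay private, and one feed must work for all of them at once. Strategyproofness for restricted sets of utility functions has been studied in assignment \cite{MS} and voting \cite{Lederer}. We know of no counterpart to our domination theorem in these settings.

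Our proofs borrow several tools. The sufficient condition for trust uses cross-monotonicity, as in cost sharing \cite{MoS}, and the averaging in Proposition~\ref{prop:exact} is in the style of \cite{IMM}. The key lemma combines a leave-one-out argument, as in algorithmic stability \cite{BE}, with the Stein--Chen equation \cite{Chen}. The factor $1-1/e$ comes from a threshold argument of the kind used for prophet inequalities \cite{SC}. Finding a dominating measure by duality is an idea from factorization theory \cite{Pisier}.

\section{Model}

\subsection{Setup}

There is a catalog $\cZ$ of $n$ items. In each round the platform shows an item $Z$, and the user clicks ($B=1$) or does not ($B=0$). The platform receives $B$ and the user receives $B\cdot a(Z)$, where $a$ is her private \emph{affinity}.

Fix $1<R<\infty$ and put $\theta=1-1/R$. A \emph{user} is any $a$ such that each $a(z)$ is either negative or in $[1,R]$. Her \emph{taste} is $S=\{z:a(z)>0\}$. The example in \cite{CIM} has $a(z)=\pm1$, which corresponds to $R=1$. For a vector $x$ indexed by items, we write $x(S)=\sum_{z\in S}x(z)$.

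\paragraph{Strategies.}
A user strategy $q$ gives a click probability $q(1|z)$ for each item. Let $q_T$ be the strategy that clicks exactly on $T$. The \emph{naive} strategy of a user with taste $S$ is $q_S$. The platform commits to a finite class $\hQ$ of user models and an algorithm $p$. It updates a belief $\mu\in\Delta(\hQ)$ by Bayes' rule and draws each item from $p(\cdot\,;\mu)$. We call a distribution over items a \emph{feed}.

\paragraph{Limiting payoffs.}
Under a feed $x$, the strategy $q$ earns
\[
\overline U(x,q)=\sum_z x(z)\Big(a(z)\,q(1|z)-\lambda\,\big|q(1|z)-q_S(1|z)\big|\Big),
\]
where $\lambda\ge0$ is the effort cost of deviating. We take $\lambda=0$ unless stated otherwise. As in \cite{CIM}, the \emph{limiting payoff} of $q$ is the worst value of $\overline U(p(\cdot\,;\mu),q)$ over beliefs supported on the \emph{stable set} of $q$. The stable set is what remains of $\hQ$ after repeatedly deleting any model that another remaining model beats strictly, in KL divergence from $q$, at all remaining beliefs \cite{FII}.

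\begin{assumption}[Definite feeds]\label{ass:feed}
For each nonempty $T$, all beliefs on the stable set of $q_T$ give the same feed $x_T$.
\end{assumption}

This holds whenever these stable sets are singletons, as in the example of \cite{CIM}. We assume it throughout, although Proposition~\ref{prop:exact} does not need it. Define the \emph{click vector} and \emph{click rate}
\[
y_T(z)=x_T(z)\one\{z\in T\},\qquad F(T)=x_T(T).
\]
We set $y_\emptyset=0$ and $F(\emptyset)=0$. In upper bounds, $x_\emptyset$ denotes an arbitrary feed.

\subsection{Trustworthiness}

In \cite[Section 7.1]{CIM}, a platform is $\kappa$-trustworthy for a user if no strategy has a higher limiting payoff than her naive one, and that payoff is at least $\kappa$. The platform does not know whom it faces, so we require the first condition for everyone.

\begin{definition}
A platform is \emph{trustworthy} if the naive strategy is optimal for every user. For a nonempty family $\cF$ of nonempty tastes, $\kappa^*(\cF)$ is the supremum of all $\kappa$ such that some trustworthy platform is $\kappa$-trustworthy for every user with taste in $\cF$.
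\end{definition}

The worst-off user with taste $S$ has $a=1$ on $S$ and earns $F(S)$. So $\kappa^*(\cF)$ is the supremum of $\min_{S\in\cF}F(S)$ over trustworthy platforms. Our benchmark is the guarantee of the best fixed feed,
\[
\kappa_0(\cF)=\max_{w\in\Delta(\cZ)}\ \min_{S\in\cF}w(S).
\]

\begin{lemma}\label{lem:ic}
If a platform is trustworthy at effort cost $\lambda\ge0$, then for all $T\subseteq S$ and $\varphi:\cZ\to[0,1]$,
\begin{equation}\label{eq:ic}
F(S)-F(T)\ \ge\ \theta\,\ip{\varphi}{y_S-y_T}-\frac{\lambda}{R}\,x_T(S\setminus T).
\end{equation}
\end{lemma}
\begin{proof}
This is clear for $T=\emptyset$. Otherwise, take the user with $a=R(1-\theta\varphi)\in[1,R]$ on $S$ and $a=-1$ elsewhere. She earns $\ip{a}{y_S}$ from $q_S$ and $\ip{a}{y_T}-\lambda x_T(S\setminus T)$ from $q_T$. Compare the two and divide by $R$.
\end{proof}

\begin{remark}
Our upper bounds do not use Bayesian updating. They hold for any learning algorithm and any fixed horizon or discount factor, with $x_T$ taken to be the expected time-averaged (or discounted) feed against $q_T$.
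\end{remark}

\section{Stylized example}\label{sec:example}

Suppose that there are two items and $R=2$. A naive user who likes both sees one of them, say item 1, at most half of the time. If her affinities are $(2,1)$, she earns at most $3/2$. By skipping item 2 she would earn $2F(\{1\})$. Trust therefore requires $F(\{1\})\le 3/4$. A user who really does like only item 1 must be shown item 2 a quarter of the time, even after the platform has learned her taste.

With more items, this loss is incurred once for each item that a user might be hiding.

\begin{proposition}\label{prop:exact}
Let $\cF_k$ be the family of all tastes of size at least $k$, where $1\le k\le n$. With or without Assumption~\ref{ass:feed},
\[
\kappa^*(\cF_k)=c_k:=\prod_{j=k+1}^n\Big(1-\frac\theta j\Big).
\]
A single platform attains this value for all $k$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:exact}. Hiding a random one of $j$ liked items must lower the click rate by a factor $1-\theta/j$ on average.
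\end{proof}

\paragraph{Without trust there is almost no loss.}
Consider a platform that learns the set $T$ on which the user clicks. It recommends uniformly from $T$ with probability $1-\varepsilon$ and uniformly from $\cZ$ otherwise (see Proposition~\ref{prop:impl}(a)). By clicking only on a favorite, any user with a nonempty taste earns at least $(1-\varepsilon)\max_z a(z)$. Her optimal strategy must then have click rate at least $1-\varepsilon$. In the worst case, trust thus costs both parties a factor of $1/c_1\sim\Gamma(1+1/R)\,n^\theta$.

\paragraph{What the example leaves open.}
Proposition~\ref{prop:exact} relies on symmetry. Real tastes differ in popularity and overlap in structured ways. A platform might hope to exploit this, for example by showing broad users the items that many narrow tastes share. We show next that such designs gain at most a constant factor over simply reweighting the catalog.

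\section{Trust and its price}

We first construct trustworthy algorithms. We then derive one inequality that every trustworthy algorithm obeys, and use it to prove both main theorems.

\subsection{Power algorithms are trustworthy}\label{sec:power}

A \emph{feed rule} assigns a full-support feed $x_T$ to every $T\subseteq\cZ$. Its \emph{Bayesian platform} has the models $\hq_T(1|z)=\frac12\one\{z\in T\}$ and the algorithm $p(\cdot\,;\mu)=\sum_T\mu(\hq_T)\,x_T$.

\begin{proposition}\label{prop:impl}
Fix a feed rule.
\begin{enumerate}
\item[(a)] Against a strategy $q$, the Bayesian platform has stable set $\{\hq_T\}$, where $T=\{z:q(1|z)>0\}$. From any full-support prior, its belief converges to this model almost surely.
\end{enumerate}
Suppose also that
\begin{equation}\label{eq:suff}
x_T(z)\ge x_S(z)\quad(z\in T\subseteq S),\qquad\quad F(S)-F(S\setminus\{z\})\ge\theta\,x_S(z)\quad(z\in S).
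\end{equation}
\begin{enumerate}
\item[(b)] The Bayesian platform is trustworthy for every $\lambda\ge0$.
\item[(c)] Consider the algorithm that first shows each item once and afterwards draws from $x_T$, where $T$ is the set of items clicked so far. For every user and every finite horizon, naive behavior maximizes expected total payoff among all history-dependent strategies.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:impl}. The first condition in \eqref{eq:suff} deters clicks on disliked items. The second makes a newly revealed item worth at least what it displaces.
\end{proof}

\begin{definition}[Power algorithm]
For a full-support $w\in\Delta(\cZ)$, the \emph{power algorithm} uses the feed rule
\[
x_T(z)=\begin{cases} w(z)\,w(T)^{\theta-1} & z\in T,\\[3pt] w(z)\,\dfrac{1-w(T)^\theta}{1-w(T)} & z\notin T.\end{cases}
\]
\end{definition}

Its click rate is $F(T)=w(T)^\theta$. It satisfies \eqref{eq:suff} because $u^{\theta-1}$ is decreasing and $u^\theta$ is concave. Hence it is trustworthy.

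\subsection{Click rates must grow as tastes are merged}

A \emph{packing} assigns weights $\alpha_S\ge0$ to the nonempty tastes so that $\sum_{S\ni z}\alpha_S\le1$ for each item $z$. Write $|\alpha|=\sum_S\alpha_S$. For $t>0$, draw independent counts $N_S\sim\mathrm{Poisson}(t\alpha_S)$, and define the random taste and its mean click rate
\[
A=\bigcup_{S:\,N_S\ge1}S,\qquad f_\alpha(t)=\E\,F(A).
\]
Each item lies in $A$ with probability at most $\psi(t):=1-e^{-t}$.

\begin{lemma}[Growth]\label{lem:growth}
If a platform is trustworthy at effort cost $\lambda\ge0$, then for every packing $\alpha$ and every $t>0$,
\[
\frac{d}{dt}\,\frac{f_\alpha(t)}{\psi(t)^\theta}\ \ge\ \frac1{\psi(t)^\theta}\Big((1-\theta)\,e^{-t|\alpha|}\sum_S\alpha_SF(S)-\frac\lambda R\Big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:growth}. The idea is to add one more random taste $S$ to $A$. The old feed was chosen independently of $S$, so it puts little mass there. The new feed cannot tell which of the merged tastes came last, so on average it gives $S$ a fair share of the clicks. A user who only mildly likes $S$ accepts this shift only if her click rate rises.
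\end{proof}

\subsection{Power algorithms nearly dominate all trustworthy algorithms}

\begin{theorem}[Domination]\label{thm:dom}
For every trustworthy platform there is a full-support $w\in\Delta(\cZ)$ such that
\[
F(S)\le\frac e{e-1}\,w(S)^\theta\qquad\text{for all }S\subseteq\cZ.
\]
If the platform is trustworthy at an effort cost $\lambda>0$, the same holds with $5(1+\lambda)^\theta$ in place of $e/(e-1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dom}. By duality it suffices to bound $\sum_S\alpha_SF(S)^{1/\theta}$ for each packing. We grow a random taste, admitting each $S$ at a time that depends on $F(S)$, and apply Lemma~\ref{lem:growth} between admissions. If the sum were too large, the click rate would end above $1$.
\end{proof}

\begin{corollary}\label{cor:pop}
Let tastes be drawn from an arbitrary distribution $\pi$, and put $\Phi(\pi)=\max_{w\in\Delta(\cZ)}\E_{S\sim\pi}\,w(S)^\theta$. The supremum of the platform's expected payoff over trustworthy platforms lies between $\Phi(\pi)$ and $\frac e{e-1}\Phi(\pi)$.
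\end{corollary}
\begin{proof}
Power algorithms give the lower bound, since full-support feeds are dense. Averaging Theorem~\ref{thm:dom} over $\pi$ gives the upper bound.
\end{proof}

For example, suppose that the population consists of disjoint niches with shares $\pi_1,\pi_2,\dots$. H\"older's inequality gives $\Phi(\pi)=(\sum_i\pi_i^R)^{1/R}$, attained by giving niche $i$ weight proportional to $\pi_i^R$. As $R$ goes from $1$ to $\infty$, this falls from full engagement to the share of the largest niche. Under these weights, the click rate of niche $i$ is proportional to $\pi_i^{R-1}$, so small niches lose the most.

\subsection{The best guarantee is a power of the unpersonalized one}

For worst-case guarantees we obtain the optimal constants.

\begin{theorem}\label{thm:kappa}
For every family $\cF$,
\[
\kappa_0(\cF)^\theta\ \le\ \kappa^*(\cF)\ \le\ \frac{\kappa_0(\cF)^\theta}{\Gamma(1+1/R)}\ <\ 1.13\,\kappa_0(\cF)^\theta .
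\]
For each $R$, the constants $1$ and $1/\Gamma(1+1/R)$ are best possible.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:kappa}. We integrate Lemma~\ref{lem:growth} for the population that is hardest for a fixed feed.
\end{proof}

It follows that the constant in Theorem~\ref{thm:dom} cannot be lowered below $1/\Gamma(1+1/R)$. We have not determined its exact value.

\section{Interventions that lower the price of trust}\label{sec:interventions}

One might hope that the effort of strategizing removes the problem. By Theorem~\ref{thm:dom}, however, the best guarantee at effort cost $\lambda$ is at most $5\big((1+\lambda)\kappa_0\big)^\theta$. A user pays for skipping an item only when it is shown, and a well-personalized feed rarely shows it. We consider two other options.

\subsection{Tolerating some strategization lowers the exponent}

Call a platform \emph{$\varepsilon$-approximately trustworthy} if no user can earn more than $1+\varepsilon$ times her naive payoff. Let $\kappa^*_\varepsilon(\cF)$ be the supremum of $\min_{S\in\cF}F(S)$ over such platforms.

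\begin{proposition}\label{prop:approx}
Let $0<\varepsilon<R-1$, and let $\eta\in(0,\theta)$ be the solution of
\[
\eta\log\frac\eta\theta+(1-\eta)\log\frac{1-\eta}{1-\theta}=\log(1+\varepsilon).
\]
There is a constant $C=C(R,\varepsilon)$ such that $\kappa_0(\cF)^\eta\le\kappa_\varepsilon^*(\cF)\le C\,\kappa_0(\cF)^\eta$ for every catalog and every $\cF$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:approx}. The binding deviation now hides a constant fraction of the user's taste.
\end{proof}

The loss thus stays polynomial until the tolerated gain reaches the full factor $R$.

\subsection{Offering several algorithms helps sublinearly}

Cen et al.\ \cite[Section 7.4]{CIM} recommend offering multiple algorithms and collecting explicit feedback. We analyze a one-time version of both: the user picks one of $M$ platform strategies at the start, which amounts to sending $\log_2M$ bits. The menu is trustworthy if every user has an optimal plan in which she makes her choice and then behaves naively. Let $\kappa_M^*$ be the best guarantee that such a menu gives to all users with nonempty tastes.

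\begin{proposition}\label{prop:menu}
For $1\le M\le n$, we have $\lceil n/M\rceil^{-\theta}\le\kappa^*_M\le(25M/n)^\theta$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:menu}. For the upper bound, we repeatedly find a set of items that carries a share of the clicks under all $M$ algorithms at once.
\end{proof}

For fixed $R$, a constant guarantee therefore takes $\log_2n-O(1)$ bits, about enough to name a favorite item. A one-time choice among a handful of feeds recovers only a constant factor.

\begin{thebibliography}{CKKM26}\small
\bibitem[BF81]{BF} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 1981.
\bibitem[BE02]{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem[CKKM26]{CKKM} J. Cembrano, M. Klimm, M. Knaack, and A. Merino. Strategyproof mechanisms without money for 2-exchange systems. arXiv:2612.01278, 2026.
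\bibitem[CIA+24]{CIALM} S. H. Cen, A. Ilyas, J. Allen, H. Li, and A. M\k{a}dry. Measuring strategization in recommendation: Users adapt their behavior to shape future content. arXiv:2405.05596, 2024.
\bibitem[CIM23]{CIM} S. H. Cen, A. Ilyas, and A. M\k{a}dry. User strategization and trustworthy algorithms. arXiv:2312.17666, 2023.
\bibitem[Che75]{Chen} L. H. Y. Chen. Poisson approximation for dependent trials. \emph{Annals of Probability}, 1975.
\bibitem[DG10]{DG} S. Dughmi and A. Ghosh. Truthful assignment without money. \emph{EC}, 2010.
\bibitem[FKP25]{FKP} E. Fedorova, M. Kitch, and C. Podimata. Can users fix algorithms? A game-theoretic analysis of collective content amplification in recommender systems. arXiv:2506.04525, 2025.
\bibitem[FII20]{FII} M. Frick, R. Iijima, and Y. Ishii. Stability and robustness in misspecified learning models. Cowles Foundation discussion paper, 2020.
\bibitem[GS23]{GS} Y. Guo and E. Shmaya. Regret-minimizing project choice. arXiv:2309.00214, 2023.
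\bibitem[HHP23]{HHP} A. Haupt, D. Hadfield-Menell, and C. Podimata. Recommending to strategic users. arXiv:2302.06559, 2023.
\bibitem[IMM08]{IMM} N. Immorlica, M. Mahdian, and V. Mirrokni. Limitations of cross-monotonic cost-sharing schemes. \emph{ACM Transactions on Algorithms}, 2008.
\bibitem[Led25]{Lederer} P. Lederer. Strategyproof randomized social choice for restricted sets of utility functions. arXiv:2508.16195, 2025.
\bibitem[MS21]{MS} T. Mennle and S. Seuken. Partial strategyproofness: Relaxing strategyproofness for the random assignment problem. \emph{Journal of Economic Theory}, 2021.
\bibitem[MS01]{MoS} H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: Budget balance versus efficiency. \emph{Economic Theory}, 2001.
\bibitem[Pis86]{Pisier} G. Pisier. Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations. \emph{Mathematische Annalen}, 1986.
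\bibitem[Sam84]{SC} E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Annals of Probability}, 1984.
\bibitem[Shi25]{Shirali} A. Shirali. The burden of interactive alignment with inconsistent preferences. arXiv:2510.16368, 2025.
\end{thebibliography}

\appendix

\section{Omitted proofs: Constructions and stylized example}

\subsection{Proof of Proposition~\ref{prop:impl}}\label{app:impl}

\emph{(a)} At every belief the feed has full support, and $\hq_T$ has finite KL divergence from $q$. If $T'\not\supseteq T$, the divergence of $\hq_{T'}$ is infinite. If $T'\supsetneq T$, it exceeds that of $\hq_T$ by $p(T'\setminus T;\mu)\log2>0$. So the stable set is $\{\hq_T\}$.

For convergence, note that each item is shown with probability bounded away from zero, and hence infinitely often. Each item of $T$ is eventually clicked, which eliminates every $T'\not\supseteq T$. For $T'\supsetneq T$, the likelihood ratio of $\hq_{T'}$ to $\hq_T$ halves whenever an item of $T'\setminus T$ is shown, and is otherwise unchanged.

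\emph{(b)} Fix a user $a$ with taste $S$. We claim that for every $T\subseteq\cZ$,
\begin{equation}\label{eq:static}
\sum_{z\in T\cap S}a(z)\,x_T(z)\le\ip{a}{y_S}.
\end{equation}
By the first condition in \eqref{eq:suff}, the left side is at most $\ip a{y_{T\cap S}}$. Now let $P\subsetneq S$, $z\in S\setminus P$, and $P'=P\cup\{z\}$. Each item of $P$ weakly loses mass in passing from $x_P$ to $x_{P'}$, and the total loss is $F(P)-F(P')+x_{P'}(z)$. Therefore
\begin{align}
\ip a{y_{P'}-y_P}&\ge x_{P'}(z)-R\big(F(P)-F(P')+x_{P'}(z)\big)\notag\\
&=R\big(F(P')-F(P)-\theta x_{P'}(z)\big)\ge0.\label{eq:step}
\end{align}
Adding the items of $S\setminus T$ one at a time proves \eqref{eq:static}. By (a), a strategy that clicks with positive probability exactly on $T$ earns at most the left side of \eqref{eq:static}. The naive strategy earns the right side.

\emph{(c)} The first $n$ recommendations do not depend on the user, so the claim is clear for horizons up to $n$. For longer horizons, separate the first click on each item from repeat clicks. First clicks earn at most $a(S)$ in total. Repeat clicks occur only after round $n$. By \eqref{eq:static}, they earn at most $\ip a{y_S}$ per round in conditional expectation. The naive user attains both bounds and pays no effort cost. \qed

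\begin{remark}
Like the example in \cite{CIM}, our models give some clicks probability zero. For power algorithms this can be avoided. Strict concavity makes the last inequality in \eqref{eq:step} strict, so \eqref{eq:static} has a slack $\gamma>0$, independent of the user, whenever $S\not\subseteq T$. Let $\hq_T$ click with probability $\xi\in(0,\frac12)$ outside $T$. The KL divergence is a sum over items, and the value $\frac12$ fits item $z$ strictly better than $\xi$ exactly when
\[
q(1|z)>\tau:=\frac{\log(2-2\xi)}{\log((1-\xi)/\xi)}.
\]
So the stable set of $q$ contains $\hq_T$ for $T=\{z:q(1|z)>\tau\}$, and it is this singleton when $q=q_T$. The limiting payoff of $q$ exceeds the left side of \eqref{eq:static} by at most $R\tau\one\{S\not\subseteq T\}$. The platform is therefore trustworthy once $\xi$ is small enough that $R\tau\le\gamma$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

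\emph{Upper bound.} We do not use Assumption~\ref{ass:feed}. Let $x_T$ minimize $x(T)$ over the closure of the set of feeds arising on the stable set of $q_T$, and put $F(T)=x_T(T)$. The user with $a=1$ on $T$ and $a=-1$ elsewhere has naive limiting payoff $F(T)$.

Let $z\in S$ with $|S|\ge2$. Take a user with taste $S$ who has $a(z)=1$ and $a=R$ on $S\setminus\{z\}$. Her limiting payoff from $q_{S\setminus\{z\}}$ is $RF(S\setminus\{z\})$. From $q_S$ it is at most $RF(S)-(R-1)x_S(z)$. Hence
\[
F(S\setminus\{z\})\le F(S)-\theta x_S(z).
\]
Let $\bar F_j$ be the average of $F$ over sets of size $j$. Averaging over $S$ and $z\in S$ gives $\bar F_{j-1}\le(1-\theta/j)\bar F_j$. Since $\bar F_n=1$, we get $\bar F_k\le c_k$.

\emph{Lower bound.} Put $c_0=0$. For $|T|=j$, spread mass $c_j$ uniformly over $T$ and mass $1-c_j$ uniformly over its complement. For $j\ge2$,
\[
\frac{c_{j-1}}{j-1}=\frac{j-\theta}{j-1}\cdot\frac{c_j}j\ge\frac{c_j}j,\qquad c_j-c_{j-1}=\theta\,\frac{c_j}j .
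\]
Also $c_1-c_0\ge\theta c_1$. So \eqref{eq:suff} holds, and Proposition~\ref{prop:impl} gives a trustworthy platform with $F(T)=c_{|T|}\ge c_k$ whenever $|T|\ge k$. \qed

\section{Omitted proofs: Main results}

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

Fix $t$ and write $f=f_\alpha$. Viewing the counts as Poisson processes with rates $\alpha_S$ gives
\begin{equation}\label{eq:deriv}
f'(t)=\sum_S\alpha_S\,\E\big[F(A\cup S)-F(A)\big].
\end{equation}

\paragraph{The test function.} For integers $j\ge0$, define
\[
b(j)=\frac1{e^t-1}\sum_{i\ge1}\frac{j!\;t^i}{(j+i)!}.
\]
Since $j!/(j+i)!\le1/i!$, we have $0\le b(j)\le b(0)=1$. Comparing the two series term by term gives the Stein equation
\begin{equation}\label{eq:stein}
j\,b(j-1)-t\,b(j)=\frac t{e^t-1}\qquad(j\ge1).
\end{equation}
Put $b(-1)=0$. Let $D_z=\sum_{S\ni z}N_S$ be the number of sampled tastes that contain $z$. For every outcome $N=(N_S)$ and every $S$, we claim that
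\begin{equation}\label{eq:point}
F(A\cup S)-F(A)\ge\theta\sum_{z\in S}b(D_z)\big(y_{A\cup S}(z)-y_A(z)\big)+(1-\theta)F(S)\one\{N=0\}-\frac\lambda Rx_A(S).
\end{equation}
If $N\ne0$, this follows from \eqref{eq:ic} for the pair $A\subseteq A\cup S$, with $\varphi(z)=b(D_z)\one\{z\in S\}$. If $N=0$, the left side is $F(S)$, and the first two terms on the right sum to $F(S)$.

\paragraph{Averaging.} We multiply \eqref{eq:point} by $\alpha_S$, sum over $S$, and take expectations. Let $e_S$ be the unit vector at $S$. Poisson counts satisfy $t\alpha_S\E\,g(N+e_S)=\E[N_S\,g(N)]$ for bounded $g$. Apply this to $g(N)=b(D_z-1)\,y_A(z)$ and sum over $S\ni z$ to get
\[
\sum_{S\ni z}\alpha_S\,\E\big[b(D_z)\,y_{A\cup S}(z)\big]=\frac1t\,\E\big[D_z\,b(D_z-1)\,y_A(z)\big].
\]
Since $\alpha$ is a packing,
\[
\sum_{S\ni z}\alpha_S\,\E\big[b(D_z)\,y_A(z)\big]\le\E\big[b(D_z)\,y_A(z)\big].
\]
We have $y_A(z)=0$ unless $D_z\ge1$. So by \eqref{eq:stein}, the first of these sums exceeds the second by at least $\E\,y_A(z)/(e^t-1)$. Summed over $z$, this is $f(t)/(e^t-1)$.

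Finally, $\Pr(N=0)=e^{-t|\alpha|}$ and $\sum_S\alpha_Sx_A(S)\le1$. By \eqref{eq:deriv},
\[
f'(t)\ge\frac{\theta f(t)}{e^t-1}+(1-\theta)e^{-t|\alpha|}\sum_S\alpha_SF(S)-\frac\lambda R.
\]
This is the stated inequality, because $\psi'(t)/\psi(t)=1/(e^t-1)$. \qed

\subsection{Proof of Theorem~\ref{thm:dom}}\label{app:dom}

Put $\Lambda=1+\lambda$. Let $C=e/(e-1)$ if $\lambda=0$, and let $C=5\Lambda^\theta$ otherwise.

\paragraph{Duality.} By linear programming duality,
\[
W:=\min\big\{u(\cZ):u\ge0,\ u(S)\ge F(S)^{1/\theta}\ \text{for all }S\big\}=\max_{\text{packings }\alpha}\ \sum_S\alpha_SF(S)^{1/\theta}.
\]
It suffices to prove $W^\theta<C$. Indeed, for an optimal $u$, the vector $u/C^{1/\theta}$ then has mass below $1$. Any full-support distribution $w\ge u/C^{1/\theta}$ satisfies $F(S)\le u(S)^\theta\le Cw(S)^\theta$. Since $\Lambda^\theta<C$, we may assume $W>\Lambda$.

\paragraph{Admitting tastes one at a time.} Take an optimal packing $\alpha$. List the tastes with $\alpha_SF(S)>0$ as $S_1,\dots,S_r$, in nondecreasing order of $F$. Define $0<t_1\le\dots\le t_r$ and $\beta_1,\dots,\beta_r$ by
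\[
\psi(t_i)=\frac{F(S_i)^{1/\theta}}W<\frac1\Lambda,\qquad \beta_i=\alpha_{S_i}t_i .
\]
Since $t>\psi(t)$ for $t>0$, we have $\sum_i\beta_i>\sum_i\alpha_{S_i}\psi(t_i)=1$.

Let $f_i$ be the mean click rate for the packing $\alpha$ restricted to $S_1,\dots,S_i$, with $f_0=0$. Put
\[
L(t)=\frac\lambda R\int_0^t\psi(s)^{-\theta}ds,\qquad H_i(t)=\frac{f_i(t)}{\psi(t)^\theta}+L(t).
\]
Each $H_i$ is nonnegative, and by Lemma~\ref{lem:growth} it is nondecreasing.

Let $A'$ be the random taste formed from $S_1,\dots,S_{i-1}$ at time $t_i$. Conditioning on whether $S_i$ is sampled gives
\[
f_i(t_i)=e^{-\beta_i}f_{i-1}(t_i)+(1-e^{-\beta_i})\,\E\,F(S_i\cup A').
\]
By \eqref{eq:ic} with $\varphi=0$,
\[
\E\,F(S_i\cup A')\ge F(S_i)-\lambda\,\E\,x_{S_i}(A')\ge F(S_i)-\lambda\psi(t_i)\ge K\psi(t_i)^\theta,
\]
where $K=W^\theta-\lambda\Lambda^{\theta-1}>0$. Hence
\[
H_i(t_i)\ge e^{-\beta_i}H_{i-1}(t_i)+(1-e^{-\beta_i})K.
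\]
For $i\ge2$ we have $H_{i-1}(t_i)\ge H_{i-1}(t_{i-1})$. Induction on $i$ now gives
\begin{equation}\label{eq:H}
H_r(t_r)\ge\big(1-e^{-\sum_i\beta_i}\big)K>(1-1/e)K.
\end{equation}

\paragraph{Conclusion.} If $\lambda=0$, then $K=W^\theta$ and $H_r(t_r)\le\lim_{t\to\infty}H_r(t)\le1$. So \eqref{eq:H} gives $W^\theta<e/(e-1)$.

If $\lambda>0$, choose $t_*>t_r$ with $\psi(t_*)=1/\Lambda$. Substituting $v=\psi(s)$ and using $1-\theta=1/R$,
\[
L(t_*)=\frac\lambda R\int_0^{1/\Lambda}\frac{v^{-\theta}}{1-v}\,dv\le\frac\lambda R\cdot\frac\Lambda\lambda\cdot R\Lambda^{\theta-1}=\Lambda^\theta.
\]
Thus $H_r(t_r)\le H_r(t_*)\le2\Lambda^\theta$. By \eqref{eq:H}, $W^\theta\le K+\Lambda^\theta<\big(1+\frac{2e}{e-1}\big)\Lambda^\theta<5\Lambda^\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:kappa}}\label{app:kappa}

For the lower bound, use power algorithms whose weights approach an optimal fixed feed.

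For the upper bound, put $m=1/\kappa_0(\cF)$. By the minimax theorem, there is a distribution $\pi$ on $\cF$ under which each item is liked with probability at most $1/m$. So $\alpha=m\pi$ is a packing with $|\alpha|=m$. The ratio $f_\alpha/\psi^\theta$ is nonnegative, and its limit as $t\to\infty$ is at most $1$. Integrating Lemma~\ref{lem:growth} and using $\psi(t)\le t$ gives
\[
1\ \ge\ (1-\theta)\,m\,\E_\pi F(S)\int_0^\infty e^{-mt}t^{-\theta}dt\ =\ \Gamma(2-\theta)\,m^\theta\,\E_\pi F(S).
\]
Since $2-\theta=1+1/R$ and $\min_{S\in\cF}F(S)\le\E_\pi F(S)$, the upper bound follows. The numerical bound holds because $\Gamma>0.885$ on $[1,2]$.

For sharpness, $\kappa_0(\cF_k)=k/n$ by symmetry. Proposition~\ref{prop:exact} then gives
\[
\frac{\kappa^*(\cF_k)}{\kappa_0(\cF_k)^\theta}=\prod_{j=k+1}^n\frac{1-\theta/j}{(1-1/j)^\theta}.
\]
Each factor is $1+O(j^{-2})$, so the ratio tends to $1$ as $k\to\infty$, uniformly in $n\ge k$. For $k=1$ the ratio equals $n^\theta\,\Gamma(n+1-\theta)/\big(\Gamma(2-\theta)\,n!\big)$, which tends to $1/\Gamma(2-\theta)$ as $n\to\infty$. \qed

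\section{Omitted proofs: Interventions}

\subsection{Proof of Proposition~\ref{prop:approx}}\label{app:approx}

The expression defining $\eta$ decreases strictly from $\log R$ to $0$ on $[0,\theta]$, so $\eta$ exists and is unique. Apply the AM--GM inequality to $\frac{1-\theta}{1-\eta}$ and $\frac{\theta v}\eta$, with weights $1-\eta$ and $\eta$. This gives
\begin{equation}\label{eq:amgm}
v^\eta\le(1+\varepsilon)(1-\theta+\theta v)\qquad(v\ge0),
\end{equation}
with equality at $v=\rho:=\frac{\eta(1-\theta)}{\theta(1-\eta)}\in(0,1)$.

\emph{Lower bound.} Use the power algorithm with $\eta$ in place of $\theta$. It satisfies the first condition in \eqref{eq:suff}. As in Appendix~\ref{app:impl}, it therefore suffices to consider deviations $q_T$ with $\emptyset\neq T\subseteq S$. Put $v=w(T)/w(S)$ and $J=\sum_{z\in T}a(z)w(z)\le Rw(T)$. Then
\[
\frac{\ip a{y_T}}{\ip a{y_S}}\le\frac{v^{\eta-1}J}{J+w(S\setminus T)}\le\frac{Rv^\eta}{Rv+1-v}=\frac{v^\eta}{1-\theta+\theta v}\le1+\varepsilon .
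\]
The click rate is $w(S)^\eta$, and we let $w$ approach an optimal fixed feed.

\emph{Upper bound.} Take $m$, $\pi$, and $\alpha=m\pi$ as in Appendix~\ref{app:kappa}, and write $f=f_\alpha$. We may assume $m\ge2$ by taking $C\ge2$. Let $A'$ and $A''$ be independent random tastes with parameters $\rho t$ and $(1-\rho)t$. Then $A=A'\cup A''$ has parameter $t$. Consider a user with taste $A$ who has $a=1$ on $A''$ and $a=R$ on $A\setminus A''$. Her deviation to $q_{A'}$ gives
\[
F(A')-\theta\,y_{A'}(A'')\le(1+\varepsilon)\big(F(A)-\theta\,y_A(A'')\big).
\]
By independence, $\E\,y_{A'}(A'')\le t f(\rho t)$. Given the total counts, each sampled copy of a taste belongs to the second batch with probability $1-\rho$. So each item of $A$ lies in $A''$ with at least that probability, and $\E\,y_A(A'')\ge(1-\rho)f(t)$. By the equality case of \eqref{eq:amgm},
\[
(1-t)f(\rho t)\le\rho^\eta f(t).
\]
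Put $t_i=\rho^i/2$. Iterating gives $f(t_i)\le C_1(2t_i)^\eta$, where $C_1=\prod_{j\ge0}(1-t_j)^{-1}<\infty$.

Choose $i$ with $1/m\le t_i<1/(\rho m)$. At $t_i$, the taste $A$ is a union of $\mathrm{Poisson}(mt_i)$ independent draws from $\pi$. There is at least one draw with probability at least $1-1/e$. A user with constant affinity on $A$ shows that the first draw $S$ has $F(S)\le(1+\varepsilon)F(A)$. Therefore
\[
(1-1/e)\,\E_\pi F(S)\le(1+\varepsilon)f(t_i)\le(1+\varepsilon)\,C_1\,(2/\rho)^\eta\,m^{-\eta},
\]
which proves the bound. \qed

\subsection{Proof of Proposition~\ref{prop:menu}}\label{app:menu}

\emph{Lower bound.} Split $\cZ$ into $M$ nonempty blocks of size at most $\lceil n/M\rceil$. Let option $j$ run the uniform power algorithm with block $j$ as its catalog. Each option is trustworthy, so the menu is too. A user who picks a block that meets her taste earns at least $\lceil n/M\rceil^{-\theta}$.

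\emph{Upper bound.} We may assume $n\ge4M$. Let $G(S)$ be the largest click rate of $q_S$ among the $M$ options. For nonempty $S$, let $\nu_j\in\Delta(S)$ be the normalized click vector of $q_S$ under option $j$, chosen arbitrarily if that vector is zero. For $T\subseteq S$, a user with taste $S$ who has $a=R$ on $T$ and $a=1$ on $S\setminus T$ can earn $RG(T)$. Some naive plan must earn as much, so
\begin{equation}\label{eq:menu}
G(T)\le G(S)\max_j\big(1-\theta\,\nu_j(S\setminus T)\big).
\end{equation}
In particular, $G$ is monotone.

Suppose that $s:=\sqrt{|S|/M}\ge2$. We use the rounding idea of \cite{BF}. Maximize $\xi(S)$ over $\xi\in[0,1]^S$, subject to $\ip{\nu_j}\xi\le1-1/s$ for all $j$. The constant vector shows that the optimum is at least $(1-1/s)|S|$. An optimal vertex has at most $M$ fractional coordinates. Let $T$ be the set of its coordinates that equal $1$, and put $s'=\sqrt{|T|/M}$. Then $T\subsetneq S$, and \eqref{eq:menu} gives $G(T)\le e^{-\theta/s}G(S)$. Moreover, since $s\ge2$,
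\[
s'\ge\sqrt{s^2-s-1}\ge s-\frac12-\frac1s\ge1,\qquad\text{and so}\qquad\frac{s'+3}{s+3}\ge\frac{2s}{2s+1}\ge e^{-1/(2s)}.
\]
It follows that $G(T)/(s'+3)^{2\theta}\le G(S)/(s+3)^{2\theta}$.

Start from $S=\cZ$ and repeat this step until $s<2$. The final set is nonempty. By monotonicity, any item $z$ in it satisfies
\[
G(\{z\})\le\Big(\frac5{\sqrt{n/M}+3}\Big)^{2\theta}\le\Big(\frac{25M}n\Big)^\theta .
\]
The user who likes only $z$, with affinity $1$, earns $G(\{z\})$. \qed

\end{document}
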